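# Double Machine Learning without Overlap for Algorithmic Shared States

Claude

*Autonomous unpublished manuscript*

## Abstract

Prices, recommendations and popularity scores are often computed by an algorithm from what earlier users did. Such a shared state has no noise of its own, and its distributions in an experiment and after a launch can be mutually singular. Methods for long-run treatment effects that rely on a density ratio then do not apply.

We give a double machine learning estimator of the global average treatment effect that needs one trajectory and no overlap between state distributions. Under a fourth-root rate condition on the nuisances, it is locally minimax up to an explicit constant and has valid confidence intervals. It attains the efficiency bound whenever that bound is finite.

We then determine the optimal rate when the state is an exponential moving average of clicks. With short memory, root-$T$ estimation is impossible whenever treatment changes behavior, and the exact exponent solves a pressure equation. With smooth responses and almost every sufficiently long memory, root-$T$ estimation is possible exactly when four explicit inequalities hold.

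## 1 Introduction

A streaming service displays a popularity score that rises with each play. A marketplace raises a price after each sale. A recommender takes a gradient step after each click. In every case, treating one user changes the conditions that later users face. The effect of launching a treatment for everyone can therefore differ from the difference in means in an A/B test.

Hays and Raghavan (2025) call this *shared-state interference* and develop double machine learning (DML) for it. Their general theorem requires geometric ergodicity with detailed balance, or else $m$-dependence. They estimate the global average treatment effect (GATE) in switchback experiments where the state is the last $m$ treatments and covariates. For persistent states, double reinforcement learning instead reweights the data by the ratio of the state's stationary laws after launch and during data collection.

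The examples above can violate all of these conditions. Consider the score

$$H_{t+1}=\lambda H_t+(1-\lambda)Y_t,\qquad Y_t\in\{0,1\}.\tag{1.1}$$

It depends on the entire past. It reaches only countably many values from a given start, so it need not converge in total variation. Changing the click probability can also make its stationary law singular with respect to the old one. We ask how accurately the GATE can be learned in such systems.

**Our contributions.** Section 2 defines a model in which the state follows a known contractive rule and users respond to it nonparametrically. Treatment may depend on the state through an unknown propensity, an extension that Hays and Raghavan raise in their discussion.

Section 3 identifies the local minimax error of the GATE, up to a constant factor, and gives an estimator that attains it. The key observation is that the second-order error of DML is controlled by the same quantity as the unavoidable first-order error. As a result, the rate required of the nuisance learner does not worsen as overlap deteriorates.

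Sections 4 and 5 evaluate this error for (1.1). For illustration, take a fair-coin experiment with true click probabilities $0.3$ under control and $0.7$ under treatment. The analyst knows only that these probabilities are Lipschitz in the score and bounded away from $0$ and $1$.

| Memory parameter $\lambda$ | Optimal root mean squared error |
|---|---|
| $1/2$ | order $T^{-0.45\ldots}$ |
| $(\sqrt5-1)/2$ | of larger order than $T^{-1/2}$ |
| almost every $\lambda$ near $1$ | order $T^{-1/2}$, with the efficient constant |

### 1.1 Related work

**Markovian interference and policy evaluation.** Farias et al. (2022) study bias corrections for experiments with Markovian interference. Kallus and Uehara (2022) and Liao et al. (2022) extend DML (Chernozhukov et al., 2018) to long-run policy values with bounded stationary density ratios. Mehrabi and Wager (2024) allow an unbounded ratio, but it must still exist and be learned. Hu and Wager (2023) avoid the ratio by weighting recent treatment histories. They assume mixing in total variation, and their rate exponent tends to zero as the mixing time grows.

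**Estimation with limited overlap.** Our debiasing weights and bias-aware intervals come from the modulus-of-continuity method of Donoho (1994). Armstrong and Kolesár (2021), Hirshberg and Wager (2021) and Mou et al. (2023) develop related methods for static causal problems. The last of these is closest to our work and proves instance optimality without overlap. In those papers the target is linear in a regression function. Here the unknown response function also determines both the target distribution and the design distribution.

**Self-similar measures.** Our state process is an iterated function system with place-dependent probabilities (Doeblin and Fortet, 1937; Barnsley et al., 1988). For constant probabilities, the stationary laws of (1.1) are Bernoulli convolutions (Erdős, 1939, 1940; Solomyak, 1995). Bárány et al. (2022) prove typical absolute continuity for place-dependent probabilities under a transversality condition. We need continuous densities for $\lambda$ near $1$, where that condition fails. We obtain them by combining the counting argument of Erdős (1940) and Kahane (1971) with conditioning on unordered blocks, a device related to that of Galicer et al. (2016).

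## 2 Modeling Algorithmic Shared States

### 2.1 Setting

**Notation.** We write $\nu u=\int u\,d\nu$. Fix $s>0$ and let $k=\lceil s\rceil-1$. The Hölder norm is $\|u\|_s=\sum_{j\le k}\|D^ju\|_\infty+[u]_s$, where $[u]_s$ is the $(s-k)$-Hölder seminorm of $D^ku$. For a finite array $g$ of functions, $|g|$ and $\|g\|_s$ denote maxima over its entries.

Positive constants $c,C$ may change from line to line. They depend only on the update rule and the constants in our assumptions. In Sections 4 and 5 they may also depend on the true model.

**Model.** The state lies in a compact convex set $\mathcal H\subset\mathbb R^d$ with nonempty interior. Unit $t$ encounters the state $H_t$, receives a treatment $D_t\in\{0,1\}$, and gives a response $Y_t$ in a finite set $\mathcal Y$. Given the past,

$$\mathbb P(D_t=a,\ Y_t=y)=e(a\mid H_t)\,f_a(y\mid H_t),\qquad H_{t+1}=F_{D_t,Y_t}(H_t).$$

We observe $(H_t,D_t,Y_t)$ for $t\le T$. The propensity $e$ and the response laws $f=(f_0,f_1)$ are unknown. Unit characteristics that do not influence assignment are averaged into $f$.

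**Assumption 2.1 (Update rule).** The maps $F_{a,y}:\mathcal H\to\mathcal H$ are known, have finite $\|\cdot\|_s$ norm, and are $\lambda$-Lipschitz for some $\lambda<1$. The initial state is a known, nonrandom point of their attractor. This is the unique nonempty compact set satisfying $\mathcal K=\bigcup_{a,y}F_{a,y}(\mathcal K)$.

**Assumption 2.2 (Smoothness and positivity).** For known $\kappa\in(0,1/|\mathcal Y|)$ and $M\ge1$, each function $e(a\mid\cdot)$ and $f_a(y\mid\cdot)$ is at least $\kappa$ and has $\|\cdot\|_s$ norm at most $M$.

Let $\mathcal F$ be the set of such $f$. The state has a unique stationary law $\mu$ during data collection, and a unique stationary law $\pi_a$ when everyone receives treatment $a$ (Lemma A.1). We do not assume that $\pi_a$ has a density with respect to $\mu$.

**Estimand.** Let $r:\mathcal Y\to[0,1]$ be the outcome of interest, and put $\bar r_a(h)=\sum_y f_a(y\mid h)r(y)$. The GATE is

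$$\psi(f)=\theta_1-\theta_0,\qquad \theta_a=\pi_a\bar r_a.$$

By Lemma A.1, it differs by $O(1/T)$ from the GATE over a horizon of $T$ units. Writing $P_a$ for the state transition operator under treatment $a$, define

$$V_a=\sum_{n\ge0}(P_a^n\bar r_a-\theta_a),\qquad Q_a(y,h)=r(y)+V_a(F_{a,y}h).$$

Thus $Q_a(y,h)$ is the value of a response, including its effect on later units.

**Examples.** The model covers moving averages of clicks or item features, mean-reverting price updates, and contractive gradient updates driven by discrete feedback. Treatment may change the update rule as well as the response.

## 3 DML without Overlap

Let $\mathcal G=\mathcal F-\mathcal F$ be the set of differences between response models. For perturbations $g,g'$, define

$$L_f(g)=\sum_a(2a-1)\int\sum_y g_a(y\mid h)Q_a(y,h)\,\pi_a(dh),$$

$$\langle g,g'\rangle_{e,f}=\int\sum_{a,y}e(a\mid h)\frac{g_a(y\mid h)g'_a(y\mid h)}{f_a(y\mid h)}\,\mu(dh).$$

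The first is the derivative of the GATE. The second is the Fisher information per observation. The largest first-order change that $T$ observations cannot reliably detect is

$$\Omega_T=\Omega_T(e,f)=\max\{L_f(g):g\in\mathcal G,\ \langle g,g\rangle_{e,f}\le1/T\}.\tag{3.1}$$

We compare it with a simpler measure of overlap:

$$\Lambda_T=\max_a\ \sup\{\pi_au:\|u\|_s\le1,\ \mu(u^2)\le1/T\}.\tag{3.2}$$

Constant functions show that $\Lambda_T\ge T^{-1/2}$.

> **Algorithm 1: DML without overlap.**
>
> 1. Fit $(\hat e,\hat f)$ satisfying Assumption 2.2 on the first $T_0=\lceil T/\log T\rceil$ observations.
> 2. Solve the convex program (3.1) at $(\hat e,\hat f)$. Let $\hat\Omega$ be its value and $\hat g$ a maximizer. Let $\tau\ge0$ be a Lagrange multiplier for the constraint $\frac12\langle g,g\rangle_{\hat e,\hat f}\le\frac1{2T}$.
> 3. Return the following estimate, clipped to $[-1,1]$:
> $$\hat\psi=\psi(\hat f)+\frac{\tau}{T-T_0}\sum_{t>T_0}\frac{\hat g_{D_t}(Y_t\mid H_t)}{\hat f_{D_t}(Y_t\mid H_t)}.$$
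> 4. Put $\hat\sigma=\tau/T$ and $\hat b=\hat\Omega-\hat\sigma$. Report the interval $\hat\psi\pm(\hat b+z_{1-\alpha/2}\hat\sigma+\hat\Omega/\log T)$.

Step 2 uses only the fitted model and the known update rule. The quantities $\hat b$ and $\hat\sigma$ serve as a bias bound and a standard error.

**Assumption 3.1 (Regularity).**

(a) For some $\kappa_Q>0$, $\max_{y,y'}|Q_a(y,h)-Q_a(y',h)|\ge\kappa_Q$ for both $a$ and all $h\in\mathcal K$.

(b) Every $u$ with $\|u\|_s<\infty$ agrees on $\mathcal K$ with some $\tilde u$ satisfying $\|\tilde u\|_s\le C\|u\|_s$ and $\|\tilde u\|_\infty\le C\sup_{\mathcal K}|u|$.

Part (a) says that the response matters at every state. Part (b) is automatic if $\mathcal K=\mathcal H$, and it follows by truncation if $s\le1$. It holds for (1.1) for every $\lambda$ and $s$.

**Assumption 3.2 (Nuisance rate).** With probability at least $1-T^{-2}$,

$$\mu\big(|\hat e-e|^4+|\hat f-f|^4\big)\le T^{-1}(\log T)^{-6}.$$

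This is the usual fourth-root condition, measured in $L^4$ and strengthened by a logarithm. It concerns only the distribution of the observed data. It can be met however irregular that distribution is.

**Proposition 3.3.** Under Assumptions 2.1 and 2.2, if $s>d/2$, there is an estimator satisfying Assumption 3.2 for all large $T$, uniformly in $(e,f)$.

We can now state our main result.

**Theorem 3.4.** Suppose Assumptions 2.1, 2.2, 3.1 and 3.2 hold.

(a) *Estimation.* Uniformly over models satisfying these assumptions,
$$\{\mathbb E(\hat\psi-\psi)^2\}^{1/2}\le(1+o(1))\,\Omega_T.$$

(b) *Inference.* Uniformly over the same models, the interval covers $\psi$ with probability at least $1-\alpha-o(1)$. Moreover $\hat b,\hat\sigma\ge0$ and $\hat b+\hat\sigma=(1+o_P(1))\Omega_T$.

(c) *Optimality.* Fix $(e,f)$ and $\varepsilon>0$ with $f+\varepsilon\mathcal G\subset\mathcal F$. There are $f_T^\pm\in\mathcal F$, converging to $f$ uniformly on $\mathcal K$, with $\Omega_T(e,f_T^\pm)\sim\Omega_T$ and the following properties.

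- Every estimator, even one that knows $e$, has root mean squared error at least $(\varepsilon/\sqrt2-o(1))\Omega_T$ at one of $f_T^\pm$.
- Every interval with asymptotic coverage at least $1-\alpha$ at both $f$ and $f_T^+$ has expected length at least $(3/4-2\alpha-o(1))\varepsilon\Omega_T$ at $f$.

(d) *Overlap and efficiency.* We have $\Omega_T\asymp\Lambda_T$. For a fixed model, $\sqrt T\,\Omega_T$ increases to a limit $\sigma$. This limit is finite if and only if both ratios $\omega_a=d\pi_a/d\mu$ exist and lie in $L^2(\mu)$. In that case $\sigma^2$ is the efficiency bound
$$\sigma^2=\sum_a\int\frac{\omega_a(h)^2}{e(a\mid h)}\operatorname{Var}_{Y\sim f_a(\cdot\mid h)}\!\big[Q_a(Y,h)\big]\,\mu(dh).$$

An $\varepsilon$ as in (c) exists whenever $f$ satisfies the bounds in Assumption 2.2 strictly. The factor between (a) and (c) depends only on this margin, and not on mixing or overlap.

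The central step of the proof is short. If $u=\hat f-f$, the nonlinear remainder is of order $\log T\cdot\pi_a|u|^2$. Since $\pi_a$ may be singular with respect to $\mu$, we cannot change measure. However, the square of each entry of $u$ is itself a smooth function, with small Hölder norm and with $L^2(\mu)$ norm $o(T^{-1/2})$. Applying (3.2) to that square makes the remainder $o(\Lambda_T)$.

**Applying the theorem.** Finding the optimal rate in a particular system now amounts to computing $\Lambda_T$. The next two sections do this for moving averages.

## 4 Moving Averages with Short Memory

### 4.1 Model

Take the update (1.1) on $\mathcal H=[0,1]$, with $H_1=0$ and $r(y)=y$. During data collection the response law is

$$m(y\mid h)=\sum_a e(a\mid h)f_a(y\mid h).$$

Appendix C verifies Assumption 3.1(b). It also verifies 3.1(a) whenever each $f_a(1\mid\cdot)$ is nondecreasing, as when popularity attracts clicks. For such responses and $s>1/2$, Theorem 3.4 applies and $\Lambda_T$ is the optimal rate.

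For a binary word $w$, let $\pi_a(w)$ and $\mu(w)$ be the stationary probabilities that the most recent responses spell $w$, latest first. Define the pressure

$$\Psi_a(q)=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}\pi_a(w)^q\mu(w)^{1-q}.$$

### 4.2 Estimation and inference

**Theorem 4.1.** Let $\lambda\le1/2$, let Assumption 2.2 hold, and suppose $f_0\ne f_1$ somewhere on $\mathcal K$. For each $a$, the equation

$$\Psi_a(q)=s(2-q)\log(1/\lambda)\tag{4.1}$$

has a unique root $q_a\in(1,2)$. With $q_*=\min(q_0,q_1)$,
$$\Lambda_T\asymp T^{-(1-1/q_*)}.$$

The exponent is strictly less than $1/2$, however small the treatment effect is. For constant probabilities, (4.1) reads

$$\lambda^{s(2-q)}\sum_y f_a(y)^q\,m(y)^{1-q}=1.$$

When $\lambda\le1/2$, the score essentially determines the click history. For larger $\lambda$, different histories give nearly equal scores, which might restore overlap. Whether it does depends in part on arithmetic. Recall that a Pisot number is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$.

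**Proposition 4.2.** Suppose $1/\lambda\in(1,2)$ is a Pisot number, and $e,f_0,f_1$ are constant in $h$ with $f_0\ne f_1$. Then $\sqrt T\,\Lambda_T\to\infty$.

## 5 Moving Averages with Long Memory

### 5.1 Model

We keep the update (1.1) and suppose that the true $e$ and $f$ are infinitely differentiable. Logistic responses are an example. The analyst still assumes only Hölder smoothness $s$.

A long streak of responses equal to $y$ drives the score to $h=y$. The probabilities of continuing such a streak define

$$\alpha_y=\frac{\log m(y\mid y)}{\log\lambda},\qquad \alpha_{a,y}=\frac{\log f_a(y\mid y)}{\log\lambda},\qquad \rho=\min_{a,y\in\{0,1\}}\frac{s+\alpha_{a,y}}{2s+\alpha_y}.$$

### 5.2 Estimation and inference

**Theorem 5.1.** There is a Lebesgue-null set $E\subset(0,1)$ with the following property. For every infinitely differentiable $(e,f)$ satisfying Assumption 2.2, there is $\lambda_0<1$ such that, for all $\lambda\in(\lambda_0,1)\setminus E$,

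$$\Lambda_T\asymp\begin{cases}T^{-1/2},&\rho>1/2,\\ (\log T/T)^{1/2},&\rho=1/2,\\ T^{-\rho},&\rho<1/2.\end{cases}$$

In particular, $\Lambda_T\asymp T^{-1/2}$ if and only if

$$f_a(y\mid y)^2<m(y\mid y)\qquad\text{for all }a,y\in\{0,1\}.\tag{5.1}$$

The rate thus depends only on behavior at the two extreme scores. Under (5.1) and the conditions of Theorem 3.4, Algorithm 1 is efficient, even though the state never converges in total variation.

For a fair-coin experiment with constant click rates $c_0,c_1<1/2$, condition (5.1) becomes $c_{1-a}<3c_a-2c_a^2$ for both $a$. When clicks are rare, root-$T$ estimation is possible until one arm's click rate is about three times the other's.

## 6 Discussion

DML can estimate the effect of a launch at the optimal rate when the shared state is a deterministic function of past behavior. It needs no density ratio, detailed balance, finite memory or auxiliary trajectory. The optimal rate can be slower than root-$T$, and Algorithm 1 adjusts its interval without being told which regime holds.

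Our guarantees are asymptotic, and their lower-order terms can be large when mixing is slow. We assume a known update rule, finitely many responses and known smoothness bounds. We do not treat confounding by unit covariates, and we have not studied the estimator numerically. Two questions remain: the optimal rate for $s\le d/2$, and an explicit evaluation of $\Lambda_T$ for intermediate $\lambda$ or vector-valued averages.

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Bárány, B., Simon, K., Solomyak, B. and Śpiewak, A. (2022). Typical absolute continuity for classes of dynamically defined measures. *Adv. Math.* 399.

Barnsley, M. F., Demko, S. G., Elton, J. H. and Geronimo, J. S. (1988). Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. *Ann. Inst. H. Poincaré Probab. Statist.* 24.

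Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Springer.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.

Doeblin, W. and Fortet, R. (1937). Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* 65.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Erdős, P. (1939). On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* 61.

Erdős, P. (1940). On the smoothness properties of a family of Bernoulli convolutions. *Amer. J. Math.* 62.

Erdős, P. and Komornik, V. (1998). Developments in non-integer bases. *Acta Math. Hungar.* 79.

Farias, V., Li, A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. *NeurIPS.*

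Galicer, D., Saglietti, S., Shmerkin, P. and Yavicoli, A. (2016). $L^q$ dimensions and projections of random measures. *Nonlinearity* 29.

Hays, C. and Raghavan, M. (2025). Double machine learning for causal inference under shared-state interference. arXiv:2504.08836.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.

Kahane, J.-P. (1971). Sur la distribution de certaines séries aléatoires. *Mém. Soc. Math. France* 25.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70.

Liao, P., Qi, Z., Wan, R., Klasnja, P. and Murphy, S. A. (2022). Batch policy learning in average reward Markov decision processes. *Ann. Statist.* 50.

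Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv preprint.

Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142.

## Appendix A. Background

Put $\beta=\min(s,1)$. We use two standard inequalities on convex bodies (Hörmander, 1976, Appendix A):

$$\|uv\|_s\le C(\|u\|_\infty\|v\|_s+\|u\|_s\|v\|_\infty),\qquad \|u\|_{C^k}\le\eta[u]_s+C_\eta\|u\|_\infty\quad(\eta>0).\tag{A.1}$$

Call $z=(a,y)$ a *letter*. A *letter law* is a probability vector $p(z\mid h)$ with $\|p\|_s\le C$, each of whose entries is either identically zero or at least $c$. Data collection and the two launches each correspond to a letter law. The transition operator is $Pu=\sum_zp(z\mid\cdot)\,u\circ F_z$.

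For a word $w$, put $F_w=F_{w_1}\circ\cdots\circ F_{w_n}$. Let $p_h(w)$ be the probability that the next letters from state $h$ are $w_n,\ldots,w_1$. The following lemma is classical. We prove it to obtain uniform constants.

**Lemma A.1.** Each letter law has a unique stationary law $\nu$, supported in $\mathcal K$. There are $c_0,\gamma\in(0,1)$ such that, for all $h,h',w,n$,

$$p_h(w)\ge c_0p_{h'}(w),\qquad \|P^nu-\nu u\|_\infty\le C\gamma^n\|u\|_\beta.\tag{A.2}$$

Moreover, $\|Q_a\|_s\le C$.

*Proof.* Paths driven by the same letters approach each other geometrically. Hence $|\log p_h(w)-\log p_{h'}(w)|\le C|h-h'|^\beta$ for every possible word, which gives the first bound. The two word laws are therefore within total variation distance $\min(1-c_0,C|h-h'|^\beta)$. Consequently,

$$\operatorname{osc}(P^nu)\le(1-c_0)\operatorname{osc}(u)+C\lambda^{\beta n}[u]_\beta,\qquad [P^nu]_\beta\le\lambda^{\beta n}[u]_\beta+C\operatorname{osc}(u).$$

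For small $\eta$, a fixed power of $P$ thus contracts $\operatorname{osc}(u)+\eta[u]_\beta$. A stationary law exists on the compact invariant set $\mathcal K$. The contraction gives uniqueness and the second bound.

The chain rule gives $[Pu]_s\le\lambda^s[u]_s+C\|u\|_{C^k}$. By (A.1), $[Pu]_s\le\lambda'[u]_s+C\|u\|_\infty$ for some $\lambda'<1$. Together with (A.2), this shows that $\|P_a^n\bar r_a-\theta_a\|_s$ decays geometrically. So $V_a$ and $Q_a$ have bounded norm. ∎

**Lemma A.2.** Let $\|u\|_\beta\le C$. Let $p,p'$ be letter laws with the same zero entries and with stationary laws $\nu,\nu'$. Suppose $\Delta=|p-p'|$ satisfies $\sup_{\mathcal K}\Delta\le CT^{-c}$.

(a) If $u\ge0$, then $\nu'u=(1+o(1))\nu u+O(T^{-5})$.

(b) For conjugate exponents $\ell,\ell'\in(1,\infty)$,
$$|\nu'u-\nu u|\le C\log T\,\|\Delta\|_{L^\ell(\nu)}\|u\|_{L^{\ell'}(\nu)}+CT^{-5}.$$

(c) For the $p$-chain started anywhere in $\mathcal K$, and $T/2\le N\le T$,
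$$\mathbb E\Big(\frac1N\sum_{t\le N}u(H_t)-\nu u\Big)^2\le\frac{C\log T}{T}\nu(u^2)+\frac{C\log^2T}{T^2}\sup_{\mathcal K}u^2+CT^{-5}.$$

*Proof.* Choose $n\asymp\log T$ with $\gamma^n\le T^{-5}$. From a start in $\mathcal K$, the probabilities of a word of length at most $n$ under $p$ and $p'$ have ratio $1+o(1)$. With (A.2), this proves (a).

For (b), stationarity gives
$$\nu'u-\nu u=\sum_{j<n}\nu(P'-P)P'^ju+O(T^{-5}).$$
We have $|(P'-P)P'^ju|\le C\Delta\,P'^{j+1}|u|$. Jensen's inequality and the comparison of word probabilities give
$$\nu\big[(P'^{j+1}|u|)^{\ell'}\big]\le C\nu P^{j+1}|u|^{\ell'}=C\nu|u|^{\ell'}.$$
Now apply Hölder's inequality.

For (c), center $u$ and bound the first $n$ summands by their supremum. Each later summand has second moment at most $\nu(u^2)+CT^{-5}$. Products at lags greater than $n$ have expectation $O(T^{-5})$ by (A.2). Bound the other products by Cauchy–Schwarz. ∎

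## Appendix B. Further details and proofs for Section 3

We first compare the two moduli and control the nonlinear remainder. We then prove the theorem and construct the nuisance estimator. Throughout, $\mu$ and $\pi_a$ refer to the true model.

**Lemma B.1.** $\Omega_T\asymp\Lambda_T$.

*Proof.* If $g$ is feasible in (3.1), then $c\sum_yg_aQ_a$ is feasible in (3.2). This gives $\Omega_T\le C\Lambda_T$.

Conversely, let $u$ be feasible in (3.2), and fix $a$. Let $\tilde Q_a$ be $Q_a$ minus its unweighted average over $y$. Choose a smooth function $\chi$ with $\chi(x)=1/x$ for $x\ge\kappa_Q^2/2$. Put
$$g_a=c\,u\,\tilde Q_a\,\chi\Big(\sum_y\tilde Q_a^2\Big),\qquad g_{1-a}=0.$$
The uniform response law is interior to $\mathcal F$, so $\mathcal G$ contains all sufficiently small arrays that sum to zero over $y$. Thus $\pm g$ is feasible for small $c$. On $\mathcal K$ we have $\sum_yg_aQ_a=cu$, so $|L_f(g)|=c|\pi_au|$. ∎

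Call an array $g$ *small* if $\|g\|_s\le C$ and $\mu|g|^4\le CT^{-1}\log^{-6}T$. The sum of two small arrays is small.

**Lemma B.2.** If $\|g\|_s\le C$ and $\mu|g|^4\le T^{-1/2}$, then $\sup_{\mathcal K}|g|\le CT^{-c}$. Under Assumption 3.1(b), every small $g$ satisfies
$$\pi_a|g|^2\le C\Lambda_T\log^{-3}T.$$

*Proof.* Each $h\in\mathcal K$ lies in some $F_w(\mathcal K)$ with $|w|=n$. This set has diameter at most $C\lambda^n$ and $\mu$-mass at least $\kappa^{2n}$. Therefore
$$|g(h)|\le C\lambda^{\beta n}+(\kappa^{-2n}\mu|g|^4)^{1/4}.$$
Taking $n$ to be a small multiple of $\log T$ proves the first claim.

For the second, let $u$ be an entry of $g$, with extension $\tilde u$. By (A.1), $\|\tilde u^2\|_s\le CT^{-c}$. Definition (3.2) then gives
$$\pi_a(u^2)\le\Lambda_T\max\big\{\|\tilde u^2\|_s,\ (T\mu(u^4))^{1/2}\big\}\le C\Lambda_T\log^{-3}T.\qquad∎$$

In particular, any $g\in\mathcal G$ with $\mu|g|^2\le C/T$ is small, because $\mu|g|^4\le\sup_{\mathcal K}|g|^2\cdot\mu|g|^2$.

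**Lemma B.3.** Let $f',f''\ge\kappa/2$ be response laws with $f'-f$ and $f''-f$ small. Then
$$\psi(f'')-\psi(f')=L_{f'}(f''-f')+O(\Omega_T\log^{-2}T).\tag{B.1}$$
If $(e',f')$ satisfies Assumption 2.2 and $e'-e$ is also small, then $\Omega_T(e',f')=(1+o(1))\Omega_T$.

*Proof.* The definition of $V'_a$ gives $\sum_yf'_aQ'_a=\theta'_a+V'_a$. Stationarity gives $\pi''_a\sum_yf''_aQ'_a=\theta''_a+\pi''_aV'_a$. Subtracting,
$$\theta''_a-\theta'_a=\pi''_a\sum_y(f''_a-f'_a)Q'_a.$$
By Lemma A.2(b) with $\ell=2$, followed by A.2(a), replacing $\pi''_a$ with $\pi'_a$ costs at most $C\log T\,\pi_a|f''-f'|^2+CT^{-4}$. Lemmas B.1 and B.2 now give (B.1).

Next let $g$ be feasible in (3.1) at either model. By Lemma A.2(a), $\mu|g|^2\le C/T$, so $g$ is small. Its two squared Fisher norms agree up to a factor $1+o(1)$ and an additive $O(T^{-5})$. Hence $(1-o(1))g$ is feasible at the other model.

Choose $c>0$ so that $f'+cg\ge\kappa/2$. Apply (B.1) to the pairs $(f',f'+cg)$, $(f,f'+cg)$ and $(f,f')$. This gives $L_{f'}(g)=L_f(g)+o(\Omega_T)$, uniformly in $g$, and proves the last claim. ∎

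### Proof of Theorem 3.4

**Parts (a) and (b).** Failure of Assumption 3.2 contributes at most $4T^{-2}=o(\Omega_T^2)$ to the risk. Condition on a training block for which it holds. Then $\hat\Omega=(1+o(1))\Omega_T$ by Lemma B.3, and $\mu|\hat g|^2\le C/T$.

*The bias bound.* The set $\mathcal G$ is convex, symmetric and compact in the uniform norm, and $g=0$ is strictly feasible. So $\hat g$ and $\tau$ exist. The first-order condition and complementary slackness give
$$|L_{\hat f}(g)-\tau\langle\hat g,g\rangle_{\hat e,\hat f}|\le\hat\Omega-\tau/T=\hat b\qquad(g\in\mathcal G).\tag{B.2}$$
In particular, $\hat b\ge0$ and $\tau\le T\hat\Omega$.

*The predictable term.* Put $N=T-T_0$, $u=f-\hat f$, $v=\hat g/\hat f$ and $\Delta=|e-\hat e|+|u|$. Since $\sum_y\hat g_a=0$, the conditional mean of $v(H_t,D_t,Y_t)$ given the past is $\bar v(H_t)$, where
$$\bar v=\sum_{a,y}e\,v\,u.$$
Let $\tilde v=\sum_{a,y}\hat e\,v\,u$, and let $\hat\mu$ be the fitted stationary law. Then $\hat\mu\tilde v=\langle\hat g,u\rangle_{\hat e,\hat f}$. Hölder's inequality and Lemma A.2(b) with $\ell=4$ give
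$$|\mu\bar v-\mu\tilde v|+|\mu\tilde v-\hat\mu\tilde v|\le C\log T\,\|\hat g\|_{L^2(\mu)}\|\Delta\|_{L^4(\mu)}^2+CT^{-5}\le\frac{C}{T\log^2T}.$$

On $\mathcal K$ we have $|\bar v|\le CT^{-c}|\hat g|$. By Lemma A.2(c), the sample average of $\bar v$ is within $O(T^{-1-c})$ of $\mu\bar v$ in $L^2$, after decreasing $c$. Combining these bounds with (B.1), the unclipped estimator satisfies
$$\hat\psi-\psi=\big[\tau\langle\hat g,u\rangle_{\hat e,\hat f}-L_{\hat f}(u)\big]+Z_T+O_{L^2}(\Omega_T\log^{-2}T),\tag{B.3}$$
where
$$Z_T=\frac\tau N\sum_{t>T_0}\big\{v(H_t,D_t,Y_t)-\bar v(H_t)\big\}.$$
Since $u\in\mathcal G$, the bracket has absolute value at most $\hat b$.

*The martingale term.* If $\tau=0$, then $Z_T=0$. Otherwise, put $\phi=\sum_{a,y}\hat e\,\hat g^2/\hat f$, so that $\hat\mu\phi=1/T$. Uniformly on $\mathcal K$, the conditional variance of $v$ is $(1+o(1))\phi$, and $\phi\le CT^{-c}$.

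Lemma A.2(a,c) shows that $(T/N)\sum_{t>T_0}\phi(H_t)\to1$ in $L^2$. Thus the predictable variance of $Z_T/\hat\sigma$ tends to $1$ in $L^1$. Its increments are $O(T^{-c})$. The martingale central limit theorem gives
$$Z_T/\hat\sigma\Rightarrow N(0,1),\qquad \mathbb EZ_T^2=(1+o(1))\hat\sigma^2.$$
These statements hold along every sequence of models and admissible training blocks, so they are uniform. Parts (a) and (b) follow from (B.3), since clipping cannot increase the error.

**Part (c).** Let $g$ maximize (3.1), and put $f_T^\pm=f\pm\varepsilon g$. The hypothesis implies $2\varepsilon\mathcal G\subset\mathcal G$, so $\varepsilon\le1/2$. Lemmas B.2 and B.3 give uniform convergence on $\mathcal K$, the equivalence of the moduli, and
$$\psi(f_T^\pm)-\psi(f)=\pm(\varepsilon+o(1))\Omega_T.$$
The series defining $V_a$ has uniformly geometric tails. So $Q_a$ also converges uniformly on $\mathcal K$, and $f_T^\pm$ eventually satisfy Assumption 3.1(a) with $\kappa_Q/2$.

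Put $\phi=\sum_{a,y}e\,g^2/f$. The chain rule for relative entropy and a Taylor expansion give
$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)=(2\varepsilon^2+o(1))\sum_{t\le T}\mathbb E^+\phi(H_t).$$
The first $C\log T$ terms contribute $o(1)$. By (A.2) and Lemma A.2(a), each later term is at most $(1+o(1))/T$. Pinsker's inequality therefore gives $\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le1/2+o(1)$.

For two parameter values at distance $x$, the average of the two mean squared errors is at least $x^2(1-\mathrm{TV})/4$. This proves the estimation bound.

The same calculation gives $\mathrm{TV}(\mathbb P,\mathbb P^+)\le1/4+o(1)$. Under $f$, an interval as in the statement thus contains both $\psi(f)$ and $\psi(f_T^+)$ with probability at least $3/4-2\alpha-o(1)$. This proves the length bound.

**Part (d).** The first claim is Lemma B.1. Rescaling (3.1) shows that $\sqrt T\Omega_T$ increases to the norm of $L_f$ with respect to the Fisher inner product, taken over smooth arrays summing to zero in $y$.

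By Lemma B.1, this norm is finite exactly when $|\pi_au|\le C\|u\|_{L^2(\mu)}$ for both $a$ and all smooth $u$. By the Riesz representation theorem, this is equivalent to $\omega_a\in L^2(\mu)$. The representer of $L_f$ is then
$$(2a-1)\,\omega_a f_a\Big(Q_a-\sum_yf_aQ_a\Big)\Big/e(a\mid\cdot).$$
Its squared Fisher norm is the stated $\sigma^2$. ∎

### Proof of Proposition 3.3

We impose residual constraints at many scales, in the spirit of Davies and Kovac (2001). Consider the sets $A=\{h\in B\cap\mathcal H:R(h)>0\}$, where:

- $B$ is a dyadic cube with side between $T^{-2/s}$ and $1$;
- $R$ is a polynomial of degree at most $k$ with coefficients in $T^{-2}\mathbb Z\cap[-T,T]$.

There are at most $T^C$ such sets. Let $A^+$ be the $T^{-2/\beta}$-neighborhood of $A$ in $\mathcal H$. Let $N_a(A)$ count the times $t\le T_0$ with $H_t\in A^+$ and $D_t=a$.

Apply Azuma's inequality at these successive times and take a union bound. With probability $1-O(T^{-3})$, for all $A,a,y$,
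$$\Big|\sum_{t\le T_0}\mathbf 1\{H_t\in A^+,D_t=a\}\big(\mathbf 1\{Y_t=y\}-f_a(y\mid H_t)\big)\Big|\le C\sqrt{N_a(A)\log T}.\tag{B.4}$$
Choose any $\hat f\in\mathcal F$ satisfying these inequalities, or an arbitrary element of $\mathcal F$ if none does.

For a suitable $n\asymp\log T$, contraction and the first bound in (A.2) give $P^n(h,A^+)\ge c_0\mu(A)$ for every $h$. Inspect every $(n+1)$st observation and apply a Chernoff bound. With probability $1-O(T^{-3})$, for all $A,a$,
$$\mu(A)\le CT^{-1}\log^2T\,\{N_a(A)+\log T\}.\tag{B.5}$$

Let $u$ be an entry of $\pm(\hat f_a-f_a)$, and let $\eta\in[1/T,1]$. Cover $\mathcal H$ by $C\eta^{-d/s}$ dyadic cubes of side comparable to $c\eta^{1/s}$. On each cube, a rounded Taylor polynomial approximates $u-3\eta/4$ within $\eta/8$. The associated sets $A$ cover $\{u>\eta\}$, and $u\ge\eta/2$ on each $A^+$.

Subtracting (B.4) for $f$ and $\hat f$ gives $N_a(A)\le C\eta^{-2}\log T$. By (B.5),
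$$\mu(|u|>\eta)\le C\eta^{-2-d/s}T^{-1}\log^3T.$$
Integrate against $4\eta^3\,d\eta$. Since $d/s<2$,
$$\mu(u^4)\le T^{-4}+CT^{-1}\log^3T\,\big(\sup_{\mathcal K}|u|\big)^{2-d/s}.$$
This is at most $T^{-1/2}$ for large $T$, so Lemma B.2 gives $\sup_{\mathcal K}|u|\le CT^{-c}$. Substituting back yields $\mu(u^4)\le T^{-1-c'}$ for some $c'>0$. The same construction, using treatment residuals at all visits to $A^+$, estimates $e$. ∎

## Appendix C. Further details and proofs for Section 4

Here and in Appendix D, $\delta=1-\lambda$ and $F_y(h)=\lambda h+\delta y$. Words consist of responses only.

**Verifying Assumption 3.1.** If $f_a(1\mid\cdot)$ is nondecreasing, then $P_a$ preserves nondecreasing functions. So $V_a$ is nondecreasing and $Q_a(1,h)-Q_a(0,h)\ge1$. This gives (a).

For (b), note that $\mathcal K=[0,1]$ when $\lambda\ge1/2$. Otherwise, let $\|u\|_s\le1$ and put $l=(\sup_{\mathcal K}|u|)^{1/s}$. If $l=0$, take $\tilde u=0$. If $l>0$, each point of $\mathcal K$ lies in a copy $F_w(\mathcal K)$ of diameter comparable to $l$. The Taylor polynomial of $u$ at that point is $O(l^s)$ on the copy.

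Since $\mathcal K$ is infinite, equivalence of norms on polynomials of degree at most $k$ gives $|u^{(j)}|\le Cl^{s-j}$ for $j\le k$, within distance $l$ of $\mathcal K$. Multiply $u$ by a cutoff supported in this neighborhood, equal to $1$ on $\mathcal K$, whose $j$th derivative is $O(l^{-j})$. The product is the required $\tilde u$.

### Proof of Theorem 4.1

We use the following theorem (Bowen, 1975, Chapter 1). A Hölder potential $\varphi$ on the binary shift has an invariant ergodic Gibbs measure. Its length-$n$ cylinders have masses comparable to $\exp(S_n\varphi-n\mathcal P)$, where $S_n\varphi$ is the Birkhoff sum at any point of the cylinder and $\mathcal P$ is the pressure.

Fix $a$ and write $\pi=\pi_a$. The infinite past determines the state through $h(y_1,y_2,\ldots)=\delta\sum_j\lambda^{j-1}y_j$. By (A.2), its laws under $\pi$ and $\mu$ are the Gibbs measures of $\log f_a(y_1\mid h(y_2,\ldots))$ and $\log m(y_1\mid h(y_2,\ldots))$. Both have pressure zero. Taking linear combinations of these potentials shows that $\Psi_a$ exists and that the sum defining it is comparable to $e^{n\Psi_a(q)}$.

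**The root.** The function $\Psi_a$ is convex, with $\Psi_a(1)=0$ and $\Psi_a(2)\ge0$. Suppose $\Psi_a(2)=0$. Then the cylinder likelihood ratios are bounded in $L^2(\mu)$, so the law of the past under $\pi$ is absolutely continuous with respect to its law under $\mu$. By ergodicity the two laws coincide. This forces $f_a=m$ on $\mathcal K$, and hence $f_0=f_1$ there, a contradiction. So $\Psi_a(2)>0$, and (4.1) has exactly one root $q\in(1,2)$.

**A partition.** Put $R(w)=\pi(w)/(\mu(w)\lambda^{s|w|})$. By (4.1) and the Gibbs theorem, there is a probability measure $\nu$ with
$$\nu(w)\asymp\pi(w)\lambda^{s|w|}R(w)^{q-1}.$$
Let $B=T^{1/q}$. Let $\mathcal S$ consist of the words at which $R$ first reaches $B$ as letters are appended. Appending one letter changes $R$ by a bounded factor, so $R\asymp B$ on $\mathcal S$.

The length-$n$ words with $R<B$ have $\pi$-mass at most $B\lambda^{sn}$ and $\nu$-mass at most $CB^{q-1}\lambda^{sn}$. Both bounds tend to zero with $n$. Hence $\mathcal S$ has full mass under $\pi$ and $\nu$, and
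$$\sum_{\mathcal S}\pi(w)\lambda^{s|w|}\asymp B^{1-q},\qquad \sum_{\mathcal S}\mu(w)\lambda^{2s|w|}\asymp T^{-1},\qquad \sum_{\mathcal S}\frac{\pi(w)^2}{\mu(w)}\asymp B^{2-q}.\tag{C.1}$$
Since $\lambda\le1/2$, the intervals $I_w=F_w[0,1]$ for $w\in\mathcal S$ have disjoint interiors. Their endpoints have zero mass.

**Upper bound.** Let $u$ be feasible in (3.2). By (A.2), the conditional law of $\mu$ on $I_w$, pulled back by $F_w$, is uniformly comparable to $\mu$. Taylor's theorem and equivalence of polynomial norms give
$$\sup_{I_w}|u|\le C\lambda^{s|w|}+C\big\{\mu(u^2\mathbf 1_{I_w})/\mu(w)\big\}^{1/2}.$$
Multiply by $\pi(w)$ and sum over $\mathcal S$. Cauchy–Schwarz and (C.1) yield
$$\pi|u|\le CB^{1-q}+CB^{1-q/2}T^{-1/2}\le CB^{1-q}.$$

**Lower bound.** Take a smooth $b\ge0$ supported in $(0,1)$ and equal to $1$ on $I_{01}$. Choose a finite subset $\mathcal S'\subset\mathcal S$ carrying half of the first sum in (C.1). Put
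$$u=c\sum_{w\in\mathcal S'}\lambda^{s|w|}\,b\circ F_w^{-1}.$$
The supports are disjoint, so $\|u\|_s\le1$ for small $c$. By (C.1), decreasing $c$ if necessary gives $\mu(u^2)\le1/T$ and $\pi u\ge c'B^{1-q}$.

Finally, $B^{1-q}=T^{-(1-1/q)}$. Maximizing over $a$ completes the proof. ∎

### Proof of Proposition 4.2

We use the frequencies of Erdős (1939). Put $\vartheta=1/\lambda$. The Pisot property implies $\sum_{j\in\mathbb Z}\operatorname{dist}(\vartheta^j,\mathbb Z)<\infty$.

With constant click probability $p$, the stationary state is $H=\delta\sum_{j\ge0}\lambda^jY_j$ for iid Bernoulli$(p)$ variables $Y_j$. Extend these to a two-sided sequence. Then $\exp(2\pi i\vartheta^nH/\delta)$ differs by $o(1)$ from the stationary ergodic sequence $\prod_{j\in\mathbb Z}\exp(2\pi iY_j\vartheta^{n-j})$. Its Cesàro means therefore converge almost surely to a constant with squared modulus
$$\prod_{j\in\mathbb Z}\big\{1-4p(1-p)\sin^2(\pi\vartheta^j)\big\}.$$

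This product is strictly decreasing in $p(1-p)$. Different values of $p(1-p)$ thus give mutually singular state laws. The probability $m(1)$ lies strictly between $f_0(1)$ and $f_1(1)$, so at least one $\pi_a$ is singular with respect to $\mu$. The argument for Theorem 3.4(d), which does not use the nuisance estimator, gives the claim. ∎

## Appendix D. Further details and proofs for Section 5

We show that each stationary law has a density comparable to a beta density, and then evaluate $\Lambda_T$. The first lemma is the Erdős–Kahane counting argument.

**Lemma D.1.** There are $\eta\in(0,1/2)$ and a null set $E$ with the following property. Let $\lambda\in(2^{-1/2},1)\setminus E$, let $x$ be sufficiently large, and let $n$ be the largest integer with $x\lambda^{2n}\ge1$. Then at least $\eta n/2$ indices $0\le j<n$ satisfy $\operatorname{dist}(x\lambda^{2j},\mathbb Z)\ge\eta$.

*Proof.* For $t\in[1,4]$ and $\vartheta\in[2,4]$, write $t\vartheta^j=K_j+\epsilon_j$, with $K_j$ a nearest integer. For an absolute constant $C$,
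$$|K_{j+2}-K_{j+1}^2/K_j|\le C\max(|\epsilon_j|,|\epsilon_{j+1}|,|\epsilon_{j+2}|).$$
Given $K_j$ and $K_{j+1}$, there are thus at most $C+1$ choices of $K_{j+2}$. There is at most one when all three errors are below $1/(2C)$.

For small $\eta$, the number of sequences $K_1,\ldots,K_N$ arising with fewer than $\eta N$ errors of size at least $\eta$ is therefore at most
$$C'\sum_{j\le\eta N}\binom Nj(C+1)^{3\eta N}\le C'(3/2)^N.$$
Each sequence confines $\vartheta$ to an interval of length $O(2^{-N})$ around $K_N/K_{N-1}$. By Borel–Cantelli, outside a null set $E_0$ of values of $\vartheta$, there are at least $\eta N$ such errors for all large $N$ and all $t\in[1,4]$.

Let $E=\{\lambda:\lambda^{-2l}\in E_0\text{ for some }l\ge1\}$. Choose $l$ with $\vartheta=\lambda^{-2l}\in[2,4]$. Apply the conclusion to each residue class of $j$ modulo $l$, and add the counts. ∎

**Lemma D.2.** Let $p(y\mid h)\ge\kappa$ be an infinitely differentiable binary response law. For all $\lambda\notin E$ sufficiently close to $1$, its stationary law $\nu$ satisfies $|\hat\nu(\xi)|=O(|\xi|^{-2})$. In particular, $\nu$ has a continuous density on $\mathbb R$.

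*Proof.* Extend $p$ smoothly beyond $[0,1]$. In Steps 1 and 2, $C$ is independent of $\lambda$ and of the integer $J$ chosen later. Take $\xi>0$ large, put $x=\xi\delta^2$, and let $n$ be as in Lemma D.1.

*Step 1: Fix the number of clicks in each pair.* Run the chain for $2n$ steps from a state $h$. For the $j$th pair of responses $(y,y')$, put $S_j=y+y'$ and $\sigma_j=y'-y$. The state after $j$ pairs is $\bar h_j+\delta z_j$, where $\bar h_0=h$, $z_0=0$, and
$$\bar h_j=\lambda^2\bar h_{j-1}+\tfrac12\delta(1+\lambda)S_j,\qquad z_j=\lambda^2z_{j-1}+\tfrac12\delta\sigma_j.$$
These recursions preserve $\bar h_j\in[0,1]$ and $z_j\in[-1,1]$.

The probability of a pair is $p_{yy'}(h)=p(y\mid h)p(y'\mid F_yh)$. Given $S=(S_1,\ldots,S_n)$, define
$$c_j=\sum_{y+y'=S_j}p_{yy'}(\bar h_{j-1}),\qquad w_{j,\sigma}(z)=p_{yy'}(\bar h_{j-1}+\delta z)/c_j,$$
where $(y,y')$ is determined by $(S_j,\sigma)$. The products $\prod_jc_j$ define a probability law $\mathbb Q$ on $S$. Under it, $S_j=1$ has conditional probability at least $2\kappa^2$ given $S_1,\ldots,S_{j-1}$. On $[-1,1]$,
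$$\sum_\sigma|w_{j,\sigma}|\le1+C\delta,\qquad |w_{j,\sigma}^{(l)}|\le C_l\delta^l,\qquad |w_{j,\pm1}-\tfrac12|\le C\delta\ \text{ if }S_j=1.$$

Define the operators
$$\mathcal L_ju(z)=\sum_\sigma w_{j,\sigma}(z)\,e^{\pi i\sigma x\lambda^{2(n-j)}}\,u(\lambda^2z+\sigma\delta/2).$$
Summing over all response sequences shows that the characteristic function of the final state at $2\pi\xi$ is exactly
$$\mathbb E_{\mathbb Q}\big[e^{2\pi i\xi\bar h_n}(\mathcal L_1\cdots\mathcal L_n1)(0)\big].\tag{D.1}$$

*Step 2: Bound the operators.* Call $j$ *good* if $S_j=1$ and $\operatorname{dist}(x\lambda^{2(n-j)},\mathbb Z)\ge\eta$. On $C^J[-1,1]$, use the norm
$$\|u\|_*=\sum_{l=0}^JJ^{-l/2}a_l,\qquad a_l=\|u^{(l)}\|_\infty.$$
Expand $(\mathcal L_ju)^{(l)}$ by Leibniz's rule. Terms in which a weight is differentiated contribute at most $(C\sqrt J\delta+C_J\delta^2)\|u\|_*$ to the norm. The remaining term is at most $(1+C\delta)\lambda^{2l}a_l$.

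For good $j$ and $l<J$, that remaining term has a better bound. Replace both weights by $1/2$ and both arguments by $\lambda^2z$. The two phases then combine into a cosine, giving the bound
$$(\cos\pi\eta+C\delta)a_l+\delta a_{l+1}.$$
The terms $\delta a_{l+1}$ contribute at most $\sqrt J\delta\|u\|_*$. For $l=J$, we use the factor $\lambda^{2J}$ instead.

If $\delta$ is small in terms of $J$, then $\max(\cos\pi\eta,\lambda^{2J})\le1-J\delta$. Consequently, for every $j$,
$$\|\mathcal L_j\|_*\le\exp\big(C\sqrt J\delta-J\delta\,\mathbf 1\{j\text{ is good}\}\big).$$

*Step 3: Count good pairs.* Let $G$ be the number of good indices, and assume $J\delta\le1$. Lemma D.1 and successive conditioning give
$$\mathbb E_{\mathbb Q}e^{-J\delta G}\le(1-\kappa^2J\delta)^{\eta n/2}\le e^{-\kappa^2\eta J\delta n/2}.$$
Choose $J$ with $\kappa^2\eta J/2-C\sqrt J\ge8$, and then take $\delta$ sufficiently small. The absolute value of (D.1) is then at most $e^{-8\delta n}\le\lambda^{4n}=O(\xi^{-2})$, uniformly in $h$. Integrating over $h\sim\nu$ proves the lemma. ∎

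**Lemma D.3.** In the setting of Lemma D.2, for $\lambda$ sufficiently close to $1$, the density satisfies
$$\varphi(h)\asymp h^{b_0-1}(1-h)^{b_1-1}\quad\text{on }(0,1),\qquad b_y=\frac{\log p(y\mid y)}{\log\lambda}.$$

*Proof.* Since $\varphi$ is continuous and vanishes outside $(0,1)$, the stationarity equation holds at every point:
$$\varphi(h)=\lambda^{-1}\sum_yp(y\mid F_y^{-1}h)\,\varphi(F_y^{-1}h).\tag{D.2}$$
The nonempty open set $\{\varphi>0\}$ is thus mapped into itself by each $F_y$. It contains some $F_w[0,1]$, because these intervals cover $[0,1]$ and shrink as $|w|$ grows.

Erdős and Komornik (1998) prove that, for all $\lambda$ sufficiently close to $1$, every $h\in(0,1)$ has a binary expansion $h=\delta\sum_{j\ge0}y_j\lambda^j$ containing every finite word as a block. Hence $h\in F_{w'}F_w[0,1]$ for some $w'$, and $\varphi>0$ throughout $(0,1)$.

For $h<\delta$, only $y=0$ contributes to (D.2). Iterate that equation $n$ times, until $h/\lambda^n\in[\delta,\delta/\lambda]$. On this interval $\varphi$ is bounded above and below. The arguments of $p$ form a geometric sequence and $\log p$ is Lipschitz, so
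$$\varphi(h)\asymp\big(p(0\mid0)/\lambda\big)^n\asymp h^{b_0-1}.$$
The argument at $h=1$ is symmetric. ∎

### Proof of Theorem 5.1

Apply Lemma D.3 to $m$, $f_0$ and $f_1$. Fix an arm $a$ and an endpoint $y$, and let $x\in(0,1/2]$ be the distance from that endpoint. Write $A=\alpha_{a,y}$ and $B=\alpha_y$. The densities of $\pi_a$ and $\mu$ are comparable to $x^{A-1}$ and $x^{B-1}$. Put $l=T^{-1/(2s+B)}$.

**Upper bound.** Let $u$ be feasible in (3.2). Taylor's theorem and equivalence of polynomial norms give
$$\sup_{x\le l}|u|\le C(l^s+T^{-1/2}l^{-B/2})\le Cl^s.$$
Applying Cauchy–Schwarz on the rest of the half-interval yields
$$\int_{x\le1/2}|u|\,d\pi_a\le Cl^{s+A}+CT^{-1/2}\Big(\int_l^{1/2}x^{2A-B-1}dx\Big)^{1/2}.$$
This has order $T^{-1/2}$ if $2A>B$, order $(\log T/T)^{1/2}$ if $2A=B$, and order $T^{-(s+A)/(2s+B)}$ if $2A<B$.

**Lower bound.** Constant functions attain the first order. For the other two, fix a nonzero smooth $b\ge0$ supported in $(1/2,1)$. The function $u=cl^sb(x/l)$ is feasible for small $c$ and attains the third order.

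If $2A=B$, let $n=\lfloor\log_2(1/l)\rfloor$ and take
$$u=c(Tn)^{-1/2}\sum_{j=1}^n2^{jB/2}b(2^jx).$$
The supports are disjoint, and the $j$th coefficient is at most $c2^{-js}$. For small $c$, we therefore have $\|u\|_s\le1$ and $\mu(u^2)\le1/T$. Also $\pi_au\asymp\sqrt{n/T}$, which is the second order.

Maximizing over the two arms and two endpoints gives the stated rate. Finally, $2\alpha_{a,y}>\alpha_y$ is equivalent to $f_a(y\mid y)^2<m(y\mid y)$, which gives (5.1). ∎
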